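# Neural Collapse in Deep ReLU Feature Models Is Optimal Only for Two Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural collapse is commonly explained by showing that it minimizes a regularized training objective. Consider the deep unconstrained features model with $L$ layers, $K$ classes, ReLU activations and the square loss. There, collapse is known to be optimal for $K=2$, while collapse in *all* layers is known to be suboptimal for $K\ge6$ and $L\ge4$. This leaves open the cases $K=3,4,5$, as well as whether ordinary collapse of the *last* layer survives. We settle both questions for every $L\ge4$. If $K\ge3$, then no global minimizer has a collapsed ReLU layer, and the last layer is bounded away from collapse by an absolute constant. The proof rests on a positive result: at stationary points, approximate collapse of the last layer propagates to the preceding layers. Finally, we show that the collapsed solution is suboptimal by a factor that tends to exactly $K/2$ as the depth grows.

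## 1 Introduction

A striking regularity of trained classifiers is *neural collapse* (Papyan et al., 2020). The last-layer features of each class concentrate at one point, and these points form a perfectly symmetric configuration. A similar structure often appears in earlier layers (He and Su, 2023; Rangamani et al., 2023), and is then called *deep neural collapse* (DNC). The standard explanation is that collapse is optimal. Namely, if the features are treated as free variables and are followed by one linear layer, then the nonzero global minimizers of the regularized loss are collapsed (see, e.g., Fang et al., 2021; Mixon et al., 2022; Zhou et al., 2022).

Several works asked whether this explanation remains valid when the free features are followed by $L$ layers with ReLU activations. Tirer and Bruna (2022) obtained collapse for $L=2$, by an argument that requires the ReLU not to increase the nuclear norm at the optimum. Súkeník et al. (2023) proved that DNC is optimal at every depth when there are $K=2$ classes. Then, Súkeník et al. (2024) constructed low-rank solutions that outperform DNC when $K\ge6$ and $L\ge4$, or $K\ge10$ and $L=3$.

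However, these results do not determine for which numbers of classes the explanation holds. They also do not decide whether collapse fails in its original sense, since a network might use low-rank layers in the middle and still end with a collapsed layer. Even if exact collapse fails, it might be approached as the depth grows or the regularization vanishes. Indeed, in residual networks, global minimizers do approach collapse with depth (Súkeník et al., 2025).

We answer these questions for every $L\ge4$. Our contributions are the following:

- We show that for $K\ge3$ and $L\ge4$, no global minimizer has a collapsed ReLU layer. Moreover, the condition number of the last-layer class means exceeds $1$ by an absolute constant, so collapse is not approached in any limit. The same conclusions hold for $L=3$ and $K\ge8$.
- We show that collapse cannot be confined to one layer. At a stationary point, approximate collapse of the last layer implies approximate collapse of the preceding ones, with constants that do not depend on any dimension. At a global minimizer, either all ReLU layers are orthogonal or none is.
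- We show that the ratio between the optimal objective and that of DNC tends to $2/K$ as $L\to\infty$. Under weak regularization, most weight matrices of a global minimizer are then nearly of rank two.

Our results concern the square loss, balanced classes and networks without biases. We do not settle the case $L=2$, or the case $L=3$ with $3\le K\le7$.

### Additional Related Work

Dang et al. (2023) established collapse in deep *linear* models with the square loss. For the cross-entropy loss, the competition between collapse and low rank was studied by Garrod and Keating (2024) and Garrod et al. (2026). Jacot et al. (2025) proved approximate collapse in wide networks that end with several linear layers.

The bias of deep norm-minimizing ReLU networks towards low ranks was shown by Timor et al. (2023), and was developed into the notion of bottleneck rank by Jacot (2023a,b). From Timor et al. (2023) we use the technique of padding a shallow network with identity layers of width two and rebalancing it, together with their averaging argument over layers. The idea of replacing all samples of a class by one of them appears in Súkeník et al. (2024), and our construction for $L=3$ is obtained from theirs by deleting two classes.

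**Organization.** Sec. 2 defines the model. Sec. 3 contains the negative results, Sec. 4 shows how collapse propagates, and Sec. 5 treats large depths. Sec. 6 outlines the proofs, which appear in full in the appendix.

## 2 Preliminaries

**Notations.** For a matrix $M$, we write $s_1(M)\ge s_2(M)\ge\dots$ for its singular values, and $\|M\|_F$, $\|M\|_{\rm op}$, $\|M\|_*$ for its Frobenius, spectral and nuclear norms. The absolute value $|M|$, the product $\odot$, the ReLU $\sigma$, and all inequalities between matrices are entrywise.

**The deep unconstrained features model.** There are $K\ge2$ classes with $n$ samples each, and $Y\in\mathbb R^{K\times Kn}$ is the matrix of one-hot labels. Let $L\ge2$. The parameters $\theta$ consist of free features $H_1\in\mathbb R^{d_1\times Kn}$, also denoted by $W_0$, and weight matrices $W_l\in\mathbb R^{d_{l+1}\times d_l}$ for $1\le l\le L$. Here $d_{L+1}=K$, and we always assume that $d_l\ge K$ for all $l$. Define
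$$Z_{l+1}=W_lH_l\quad(1\le l\le L),\qquad H_l=\sigma(Z_l)\quad(2\le l\le L),\qquad F=Z_{L+1}.$$
We call layers $2,\dots,L$ the *ReLU layers*, and $F$ the *output*. Given $\lambda_0,\dots,\lambda_L>0$, the objective is
$$\mathcal L(\theta)=\frac1{2Kn}\|F-Y\|_F^2+\sum_{l=0}^L\frac{\lambda_l}2\|W_l\|_F^2 .\tag{1}$$
It is continuous and coercive, so global minimizers exist. We write $m=L+1$ for the number of matrices. Smaller matrices are padded with zeros when needed.

**Neural collapse.** Let $G_l$ be the $K\times K$ Gram matrix of the class means of the columns of $H_l$, and let
$$\delta_l=\frac{s_1(G_l)}{s_K(G_l)}-1,$$
with $\delta_l=\infty$ if $G_l$ is singular. Layer $l$ is *collapsed* if its features are constant on each class and $\delta_l=0$. This is the standard notion for the square loss without biases (Tirer and Bruna, 2022; Súkeník et al., 2023), except that we do not also require alignment with the weights. DNC means that all ReLU layers are collapsed. More weakly, layer $l$ is *orthogonal* if $G_l$ is diagonal with a positive diagonal.

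**The reduced objective.** For a model with one sample per class, let
$$\Phi(\theta)=\|F-I\|_F^2+\mu\sum_{l=0}^L\|W_l\|_F^2 .\tag{2}$$
In this case $G_l=H_l^\top H_l$, and we denote the $k$-th column of $H_l$ by $h^l_k$.

**Lemma 1.** *Take a global minimizer of $\mathcal L$, and keep one arbitrary column of $H_1$ from each class. After multiplying the matrices by positive constants that depend only on $n$ and $\lambda_0,\dots,\lambda_L$, we obtain a global minimizer of $\Phi$ with $\mu=K(n\lambda_0\cdots\lambda_L)^{1/m}$.*

A point is *stationary* for $\Phi$ if backpropagation returns a zero gradient for some choice of the derivatives $\sigma'(0)\in[0,1]$. The choice may be made separately for each neuron and sample. Every local minimizer is stationary (Lemma 3).

## 3 Global minimizers stay away from collapse

Our main result applies to all regularization parameters.

**Theorem 1.** *Let $K\ge3$ and $L\ge4$. Every global minimizer of $\mathcal L$ satisfies the following.*

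*(i) The features of layer $L$ are constant on each class.*

*(ii) $\delta_L>10^{-6}$.*

*(iii) No ReLU layer is orthogonal.*

Thus, the variability within classes vanishes in the last layer, but the symmetric configuration never appears. For $K=2$, collapse is optimal whenever the zero solution is not (Súkeník et al., 2023). Hence, for $L\ge4$ and any such regularization, neural collapse is globally optimal if and only if $K=2$.

We did not optimize the constant in (ii). Its significance is that it does not depend on the depth, the widths, the sample size, the number of classes or the regularization.

With one layer fewer, we need more classes.

**Theorem 2.** *The conclusions of Thm. 1 also hold when $L=3$, $K\ge8$ and $d_3\ge5K/4$.*

## 4 Collapse of one layer spreads to the others

The results above follow from a rigidity property, which holds for all $K\ge2$ and $L\ge2$.

**Theorem 3.** *(a) Let $\theta$ be a stationary point of $\Phi$, let $0\le j\le L-2$, and suppose that $\delta_L\le4^{-j}/10$. Set $g=s_K(G_L)$ and $\rho=\sqrt g/(g+\mu)$. Then*
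$$\left\|\frac{\rho^{2j}}{g}\,G_{L-j}-I\right\|_{\rm op}\le3\cdot4^j\,\delta_L .$$
*In particular, $\delta_{L-j}\le9\cdot4^j\,\delta_L$.*

*(b) At a global minimizer of $\Phi$, if one ReLU layer is orthogonal, then all ReLU layers are orthogonal.*

Note that part (a) does not assume optimality. If training of $\Phi$ ends at a stationary point with a collapsed last layer, then this point exhibits DNC. In this sense, neural collapse and deep neural collapse are the same phenomenon in this model.

## 5 Rank two in deep models

We now quantify the suboptimality of collapse. Let $\Phi^*$ be the minimum of $\Phi$, and let $\Phi_{\rm DNC}$ be its infimum over parameters that exhibit DNC. The zero solution has value $K$.

**Theorem 4.** *Let $K\ge2$ and $L\ge2$, and suppose that $\Phi_{\rm DNC}<K$. Then*
$$\frac2K\le\frac{\Phi^*}{\Phi_{\rm DNC}}\le\frac2K\cdot K^{10/(L+1)} .$$
*If $\mu\le\frac1{4K(L+1)}$, then every global minimizer of $\Phi$ also satisfies*
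$$\frac1L\sum_{l=1}^L\frac{s_1(W_l)^2+s_2(W_l)^2}{\|W_l\|_F^2}\ge K^{-10/L}.$$

Each ratio in the last sum is at most $1$, with equality exactly for matrices of rank at most two. Hence, once $L$ is much larger than $\log K$, most weight matrices are nearly of rank two, and DNC is suboptimal by a factor of roughly $K/2$. For comparison, the solutions of Súkeník et al. (2024) have rank of order $\sqrt K$.

## 6 Proof ideas

### 6.1 Theorems 1 and 2

A global minimizer minimizes the product of the Frobenius norms among all networks with the same output. Five collapsed layers that compute the identity on three classes have a product of squared norms equal to $3^5=243$.

Instead, we can place the classes at $(1,0)$, $(0,1)$ and $(1,1)$, pass them through two identity layers of width two, and separate them again with the last ReLU. The squared norms are then $4,2,2,5,3$, and their product is $240$. Taking direct sums gives a constant-factor saving for every $K\ge3$.

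This only rules out a run of five nearly collapsed layers. However, by Thm. 3, one nearly collapsed last layer already produces such a run.

### 6.2 Theorem 3

At a stationary point, the incoming weight vector of a neuron is a linear combination of the preceding features, with coefficients given by backpropagation. If the last layer is collapsed, then these coefficients are nonnegative. The preceding features are nonnegative as well. Therefore, a neuron that is active on one class can be inactive on another only if the two classes were already orthogonal.

To make this quantitative, we measure errors by the spectral norm of the entrywise absolute value. Unlike the usual spectral norm, it cannot increase when a matrix is masked by ReLU derivatives.

### 6.3 Theorem 4

Any number of classes can pass through a bottleneck of width two, if we multiply the product of norms by a factor polynomial in $K$. Rebalancing spreads this factor over all the layers. Conversely, on any two classes a ReLU network can be replaced by a linear network with no larger norms. This linear network must carry two dimensions through every layer.

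## References

Z. Dai, M. Karzand, and N. Srebro. Representation costs of linear neural networks: Analysis and design. *NeurIPS*, 2021.

H. Dang, T. Tran, S. Osher, H. Tran-The, N. Ho, and T. Nguyen. Neural collapse in deep linear networks: From balanced to imbalanced data. *ICML*, 2023.

C. Fang, H. He, Q. Long, and W. J. Su. Exploring deep neural networks via layer-peeled model: Minority collapse in imbalanced training. *PNAS*, 2021.

C. Garrod and J. P. Keating. The persistence of neural collapse despite low-rank bias. arXiv preprint, 2024.

C. Garrod, J. P. Keating, and C. Thrampoulidis. The implicit bias of depth: From neural collapse to softmax codes. arXiv:2605.23087, 2026.

H. He and W. J. Su. A law of data separation in deep learning. *PNAS*, 2023.

A. Jacot. Implicit bias of large depth networks: A notion of rank for nonlinear functions. *ICLR*, 2023a.

A. Jacot. Bottleneck structure in learned features: Low-dimension vs regularity tradeoff. *NeurIPS*, 2023b.

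A. Jacot, P. Súkeník, Z. Wang, and M. Mondelli. Wide neural networks trained with weight decay provably exhibit neural collapse. *ICLR*, 2025.

D. G. Mixon, H. Parshall, and J. Pi. Neural collapse with unconstrained features. *Sampling Theory, Signal Processing, and Data Analysis*, 2022.

V. Papyan, X. Y. Han, and D. L. Donoho. Prevalence of neural collapse during the terminal phase of deep learning training. *PNAS*, 2020.

A. Rangamani, M. Lindegaard, T. Galanti, and T. Poggio. Feature learning in deep classifiers through intermediate neural collapse. *ICML*, 2023.

P. Súkeník, M. Mondelli, and C. H. Lampert. Deep neural collapse is provably optimal for the deep unconstrained features model. *NeurIPS*, 2023.

P. Súkeník, C. H. Lampert, and M. Mondelli. Neural collapse vs. low-rank bias: Is deep neural collapse really optimal? *NeurIPS*, 2024.

P. Súkeník, C. H. Lampert, and M. Mondelli. Neural collapse is globally optimal in deep regularized ResNets and transformers. arXiv preprint, 2025.

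N. Timor, G. Vardi, and O. Shamir. Implicit regularization towards rank minimization in ReLU networks. *ALT*, 2023.

T. Tirer and J. Bruna. Extended unconstrained features model for exploring deep neural collapse. *ICML*, 2022.

J. Zhou, X. Li, T. Ding, C. You, Q. Qu, and Z. Zhu. On the optimization landscape of neural collapse under MSE loss: Global optimality with unconstrained features. *ICML*, 2022.

## A Proof of Lemma 1 and basic properties

For fixed $W_1,\dots,W_L$, the objective $\mathcal L$ is a constant plus a sum of terms, one for each column of $H_1$. Columns of the same class have the same term. At a global minimizer each column minimizes its term, so copying the chosen column over its whole class gives another global minimizer.

Consider parameters that are constant on classes, and keep one column per class. Then
$$2K\mathcal L=\|F-I\|_F^2+\sum_{l=0}^L\mu_l\|W_l\|_F^2,\qquad \mu_0=Kn\lambda_0,\quad \mu_l=K\lambda_l\ \ (l\ge1).$$
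Multiply each $W_l$ by $\sqrt{\mu_l/\mu}$. The product of these factors is $1$, so the output is unchanged, and the expression becomes $\Phi$. ∎

From now on we work with the reduced model, unless stated otherwise. The next lemma is the balancing argument of Timor et al. (2023).

**Lemma 2.** *At a global minimizer of $\Phi$, the norms $\|W_0\|_F,\dots,\|W_L\|_F$ are equal, and their product is minimal among all parameters with the same output.*

*Proof.* Let $P$ be the product of the norms. By the AM-GM inequality, $\sum_l\|W_l\|_F^2\ge mP^{2/m}$, with equality only for equal norms. By homogeneity, any parameters can be rescaled to attain equality without changing $P$ or the output. (If $P=0$, set all matrices to zero.) Both claims follow. ∎

**Lemma 3.** *Every local minimizer of $\Phi$ is stationary. At a stationary point there are matrices $D_2,\dots,D_{L+1}$ and $S_2,\dots,S_L$ as follows. The entries of $S_l$ lie in $[0,1]$, equal $1$ where $Z_l>0$, and equal $0$ where $Z_l<0$. With $A_l=D_{l+1}^\top D_{l+1}$, we have*
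$$W_l=D_{l+1}H_l^\top,\qquad Z_{l+1}=D_{l+1}G_l\qquad(1\le l\le L),\tag{3}$$
$$D_l=S_l\odot(H_lA_l)\quad(2\le l\le L),\qquad D_{L+1}=\frac{I-F}\mu=(G_L+\mu I)^{-1}.\tag{4}$$

*Proof.* Suppose that $\theta$ minimizes $\Phi$ on a closed ball centered at $\theta$. Replace $\sigma$ by $\sigma_b(z)=b^{-1}\log(1+e^{bz})$, add the squared distance from $\theta$ to the objective, and let $\theta_b$ minimize the result on the ball. By uniform convergence, $\theta_b\to\theta$ as $b\to\infty$. Hence the gradient vanishes at $\theta_b$ for large $b$. Along a subsequence, the matrices of derivatives $\sigma_b'$ at the pre-activations of $\theta_b$ converge to matrices $S_l$ as in the statement. Passing to the limit shows that $\theta$ is stationary.

At a stationary point, define $D_{L+1}=(I-F)/\mu$ and $D_l=S_l\odot(W_l^\top D_{l+1})$. Vanishing of the gradient w.r.t. $W_l$ means that $W_l=D_{l+1}H_l^\top$. Thus $Z_{l+1}=D_{l+1}G_l$ and $W_l^\top D_{l+1}=H_lA_l$. Finally, $\mu D_{L+1}=I-D_{L+1}G_L$ gives the last equality in Eq. (4). ∎

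For $t\ge0$, let $\varphi(t)=(1-t)^2+\mu m\,t^{2/m}$, and let $\varphi^*=\min_{t\ge0}\varphi(t)$.

**Lemma 4.** *Suppose that $G_2,\dots,G_l$ are diagonal, where $2\le l\le L$. Then*
$$\sum_{i=0}^{l-1}\|W_i\|_F^2\ge l\sum_{k=1}^K\|h_k^l\|^{2/l}.$$
*If $l=L$, then also $\Phi(\theta)\ge\sum_k\varphi(\|Fe_k\|)$. Moreover, $\Phi_{\rm DNC}=K\varphi^*$.*

*Proof.* Let $c_{0,k}=\|h^1_k\|$. Let $c_{1,k}$ be the Frobenius norm of the rows of $W_1$ indexed by the support of $h_k^2$. For $2\le i\le l$, let $c_{i,k}=\|W_ih^i_k\|/\|h^i_k\|$, or $0$ if $h^i_k=0$.

We have $\sum_kc_{i,k}^2\le\|W_i\|_F^2$ for all $i\le l$. For $i=1$ this holds since orthogonal nonnegative vectors have disjoint supports, and for $i\ge2$ it is Bessel's inequality. Also, $\|h^l_k\|\le\prod_{i<l}c_{i,k}$, and for $l=L$ we have $\|Fe_k\|\le\prod_{i\le L}c_{i,k}$.

The two inequalities now follow from AM-GM and from $\|Fe_k-e_k\|\ge\big|1-\|Fe_k\|\big|$. Taking $W_i=t^{1/m}I$ for all $i$, with $t>0$, gives DNC with value $K\varphi(t)$. This proves the last claim. ∎

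## B Proof of Thms. 1 and 2

Let $\beta=1-1/2500$. We use Thm. 3, which is proved independently in Appendix C, and the construction in Lemma 5 below.

**Part (i).** Take two samples of class $k$. Apply Lemma 1 twice, once with each of them, using the same samples for the other classes. We get two global minimizers of $\Phi$ with the same $W_1,\dots,W_L$. For the two samples, let $x,x'$ be the free features, $a,a'$ the features in layer $L$, and $r,r'$ the residuals $e_k-Fe_k$.

By Lemma 2, both minimizers satisfy $\|W_0\|_F=\|W_1\|_F$, so $\|x\|=\|x'\|$. They have the same value of $\Phi$, and hence $\|r\|=\|r'\|$. This norm is positive, since $I-F$ is invertible by Eq. (4).

Both minimizers satisfy $\mu W_L=(I-F)H_L^\top$. Subtracting gives $ra^\top=r'a'^\top$, and therefore $\|r\|^2aa^\top=\|r'\|^2a'a'^\top$. Since $a,a'\ge0$, we conclude that $a=a'$.

**Part (ii).** By part (i) and Lemma 1, it suffices to consider a global minimizer of $\Phi$. Assume towards contradiction that $\delta:=\delta_L\le10^{-6}$. Let $g,\rho$ be as in Thm. 3, and let $B$ be the common Frobenius norm from Lemma 2.

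The eigenvalues $\gamma_i$ of $G_L$ lie in $[g,(1+\delta)g]$. By Eqs. (3) and (4),
$$B^2=\|W_L\|_F^2=\sum_{i=1}^K\frac1{\gamma_i}\Big(\frac{\gamma_i}{\gamma_i+\mu}\Big)^2\ge\frac{K\rho^2}{1+\delta},\tag{5}$$
$$\|F\|_{\rm op}^2=\max_i\Big(\frac{\gamma_i}{\gamma_i+\mu}\Big)^2\le(1+\delta)^2g\rho^2 .\tag{6}$$

*Case $L\ge6$.* By Thm. 3(a) with $j=4$,
$$s_K(G_{L-4})\ge g\rho^{-8}(1-768\delta).$$
Take $U_1,\dots,U_5$ from Lemma 5, and replace $W_{L-4},\dots,W_L$ by
$$U_1H_{L-4}^{\dagger},\quad U_2,\quad U_3,\quad U_4,\quad FU_5,$$
where $\dagger$ denotes the pseudoinverse. Since $H_{L-4}^\dagger H_{L-4}=I$ and $\sigma(U_1)=U_1$, the output is still $F$. Lemma 2 and Eq. (6) give
$$B^{10}\le(\beta K)^5\,\frac{\|F\|^2_{\rm op}}{s_K(G_{L-4})}\le(\beta K)^5\,\frac{(1+\delta)^2\rho^{10}}{1-768\delta}.$$
Combining this with Eq. (5), we get $\beta^5\ge(1-768\delta)(1+\delta)^{-7}\ge1-775\delta$.

*Case $3\le L\le5$.* Let $g'=g\rho^{-2(L-2)}$ and $\epsilon=192\delta$. By Thm. 3(a) with $j=L-2\le3$, the eigenvalues of $G_2$ lie in $[(1-\epsilon)g',(1+\epsilon)g']$. Since $\sigma(z)z=\sigma(z)^2$, we have $\langle H_2,Z_2\rangle=\operatorname{tr}G_2$. Hence
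$$B^2=\|W_1\|_F\|W_0\|_F\ge\|Z_2\|_*\ge\frac{\langle H_2,Z_2\rangle}{\|H_2\|_{\rm op}}\ge K\sqrt{g'}\,\frac{1-\epsilon}{\sqrt{1+\epsilon}},$$
and so $B^4\ge K^2g'(1-3\epsilon)$. By Eq. (5),
$$B^{2m}=B^4\cdot B^{2(L-1)}\ge K^mg\rho^2(1-3\epsilon)(1+\delta)^{-(L-1)}.$$
On the other hand, take $U_1,\dots,U_m$ from Lemma 5. The parameters $U_1,\dots,U_{m-1},FU_m$ have output $F$. By Lemma 2 and Eq. (6),
$$B^{2m}\le(\beta K)^m(1+\delta)^2g\rho^2.$$
Thus, $\beta^m\ge(1-3\epsilon)(1+\delta)^{-m}\ge1-582\delta$.

In both cases $\beta^4\ge1-775\delta>0.999$. This contradicts $\beta^4<0.9985$.

**Part (iii).** Suppose that layer $l$ is orthogonal. From each class choose a sample whose feature in layer $l$ is nonzero. All features are nonnegative and the class means are orthogonal, so the chosen features are orthogonal. By Lemma 1 and Thm. 3(b), we obtain a global minimizer of $\Phi$ in which all ReLU layers are orthogonal.

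By Eqs. (3) and (4), its output $F=(G_L+\mu I)^{-1}G_L$ has nonzero columns. Lemma 4 gives
$$K\varphi^*\ge\Phi^*\ge\sum_k\varphi(\|Fe_k\|).$$
Hence $\Phi^*=K\varphi^*$, and $\varphi$ has a minimizer $t>0$. Now multiply each matrix $U_1,\dots,U_m$ from Lemma 5 by $t^{1/m}$. The output is $tI$, and the value of $\Phi$ is at most
$$K(1-t)^2+\mu m\,t^{2/m}\beta K<K\varphi^*,$$
a contradiction. ∎

**Lemma 5.** *Suppose that $K\ge3$ and $p\ge5$, or that $K\ge8$ and $p=4$. Then there are matrices $U_1,\dots,U_p$ with $\|U_i\|_F^2\le\beta K$ for all $i$, and*
$$U_p\,\sigma\big(U_{p-1}\cdots\sigma(U_2U_1)\cdots\big)=I_K .$$
*If $p\ge5$, then $U_1\ge0$ and every matrix has at most $K$ rows. If $p=4$, then $U_3$ has at most $5K/4$ rows, and the others have at most $K$ rows.*

*Proof.* First let $K=3$ and $p\ge5$. Take $U_2=\dots=U_{p-2}=I_2$, and
$$U_1=\begin{pmatrix}1&0&1\\0&1&1\end{pmatrix},\qquad U_{p-1}=\begin{pmatrix}1&-1\\-1&1\\\frac1{\sqrt2}&\frac1{\sqrt2}\end{pmatrix},\qquad U_p=\begin{pmatrix}1&0&0\\0&1&0\\-\frac12&-\frac12&\frac1{\sqrt2}\end{pmatrix}.$$
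Then
$$\sigma(U_{p-1}U_1)=\begin{pmatrix}1&0&0\\0&1&0\\\frac1{\sqrt2}&\frac1{\sqrt2}&\sqrt2\end{pmatrix}=U_p^{-1}.$$
The product of the squared norms is $4\cdot2^{p-3}\cdot5\cdot3=240\cdot2^{p-5}$. After rescaling the matrices to equal norms, each squared norm is at most $240^{1/5}<2.993$.

For general $K\ge3$, take the direct sum of $q=\lfloor K/3\rfloor\ge K/5$ copies, and use identity matrices on the remaining coordinates. Each squared norm is at most $K-0.007q\le\beta K$.

Next let $K=8$ and $p=4$. Consider the graph formed by a $4$-cycle and a fifth vertex joined to all its vertices. Let $T\in\{0,1\}^{5\times8}$ be its vertex-edge incidence matrix. On vectors that are supported on the cycle and sum to zero, $TT^\top$ has eigenvalues $3,3,1$. On the orthogonal complement it acts as $\left(\begin{smallmatrix}4&2\\2&5\end{smallmatrix}\right)$, which has trace $9$ and determinant $16$. Therefore,
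$$\|T\|_*=2\sqrt3+1+\sqrt{17}<8.588 .$$
Using the SVD, write $T=U_2U_1$ with inner dimension $5$ and $\|U_1\|_F^2=\|U_2\|_F^2=\|T\|_*$.

As in Súkeník et al. (2024), let $U_3$ have one row for each of the ten triples of vertices, with entries $\frac12$ on the triple and $-\frac12$ elsewhere. Then $\|U_3\|_F^2=25/2$, and $M=\sigma(U_3T)$ is the $0/1$ matrix indicating which edges lie in which triples.

An edge lies in three triples, two adjacent edges lie in one common triple, and two disjoint edges lie in none. Hence $M^\top M=I+T^\top T$. Thus $U_4=M^\dagger$ satisfies $U_4M=I$, and
$$\|U_4\|_F^2=\operatorname{tr}\big[(I+T^\top T)^{-1}\big]=3+\frac14+\frac14+\frac12+\frac{11}{26}=\frac{115}{26}.$$
The product of the four squared norms is less than $8.588^2\cdot\frac{25}2\cdot\frac{115}{26}<4080<7.994^4$.

We rescale to equal norms and take the direct sum of $q=\lfloor K/8\rfloor\ge K/15$ copies, with identity matrices on the remaining coordinates. Each squared norm is at most $K-0.006q\le\beta K$, and $U_3$ has $K+2q\le5K/4$ rows. ∎

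## C Proof of Thm. 3

For a matrix $M$, let $\|M\|_{\rm r}=\big\|\,|M|\,\big\|_{\rm op}$. This norm is submultiplicative, is invariant under transposition, and is at least $\|M\|_{\rm op}$, with equality if $M\ge0$. Moreover, $|M|\le N$ implies $\|M\|_{\rm r}\le\|N\|_{\rm op}$.

**Part (a).** Write $\delta=\delta_L\le1/10$. The matrix $G_L-gI$ is positive semidefinite, so its diagonal is nonnegative. Its other entries are nonnegative since $H_L\ge0$. Hence
$$\|G_L/g-I\|_{\rm r}=\|G_L/g-I\|_{\rm op}=\delta.$$
Let $a=(g+\mu)^{-2}$ and $N=(G_L-gI)/(g+\mu)$, so that $\|N\|_{\rm r}\le\delta$. By Eq. (4) we have $A_L/a=(I+N)^{-2}$, and the Neumann series gives
$$\|A_L/a-I\|_{\rm r}\le(1-\delta)^{-2}-1\le3\delta .$$

We now apply Lemma 6 below $j$ times, starting with $\epsilon=3\delta$. This is allowed since $3\cdot4^{j-1}\delta\le1/10$. Each application preserves the product $ag=\rho^2$ and divides $g$ by $\rho^2$. This proves the first inequality. The second follows since $\frac{1+x}{1-x}-1\le3x$ for $0\le x\le0.3$.

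**Part (b).** Suppose that some ReLU layer is orthogonal. Then every column of $H_1$ is nonzero. Consequently, every column of every $H_l$ is nonzero. Indeed, otherwise the corresponding output would be zero, and setting that column of $H_1$ to zero would decrease $\Phi$. It remains to show that $G_2,\dots,G_L$ are diagonal.

We first note a property of any orthogonal layer $l$. If $l<L$, then $D_{l+1}=Z_{l+1}G_l^{-1}$ has the same entrywise signs as $Z_{l+1}$. By Eq. (4), $D_{l+1}$ vanishes wherever $Z_{l+1}<0$. Hence
$$Z_{l+1}=H_{l+1}\ge0\qquad\text{and}\qquad D_{l+1}\ge0 .\tag{7}$$
If $l=L$, then $D_{L+1}=(G_L+\mu I)^{-1}\ge0$. In both cases, $A_l\ge0$.

*Going backwards.* Let layer $l\ge3$ be orthogonal. By Eq. (4) we have $D_l\ge0$, and therefore $A_{l-1}\ge0$ and $Z_l=D_lG_{l-1}\ge0$. Thus $H_l=Z_l$, and
$$G_l=G_{l-1}A_{l-1}G_{l-1}.$$
The factors are positive semidefinite and invertible, so they have positive diagonals. They are also entrywise nonnegative. For $i\ne k$ we get
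$$0=(G_l)_{ik}\ge(G_{l-1})_{ik}\,(A_{l-1})_{kk}\,(G_{l-1})_{kk}.$$
Hence $G_{l-1}$ is diagonal. By induction, layer $2$ is orthogonal.

*Going forwards.* Suppose that layers $2,\dots,l$ are orthogonal, where $l<L$. Let $\Lambda=G_l^{1/(2l)}$. Replace each of $W_0,\dots,W_{l-1}$ by $\Lambda$, and replace $W_l$ by $V=Z_{l+1}G_l^{-1/2}$. This does not change $Z_{l+1}$.

By Lemma 4, the total squared norm of the first $l$ matrices does not increase. Also, $\|V\|_F\le\|W_l\|_F$, since $H_lG_l^{-1/2}$ has orthonormal columns. Hence we still have a global minimizer.

Fix $i\ne k$ and $t>0$. Replace the last copy of $\Lambda$ by $(I+te_ie_k^\top)\Lambda$, and replace $V$ by $V(I-te_ie_k^\top)$. The first $l$ matrices are nonnegative, so $Z_{l+1}$ is again unchanged. Writing $v_i$ for the columns of $V$, the objective changes by
$$\mu\left(-2t\langle v_i,v_k\rangle+t^2\|v_i\|^2+t^2\Lambda_{kk}^2\right).$$
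This must be nonnegative for small $t$, so $\langle v_i,v_k\rangle\le0$. By Eq. (7), $v_i$ and $v_k$ are positive multiples of the nonnegative vectors $h_i^{l+1}$ and $h_k^{l+1}$. Hence layer $l+1$ is orthogonal. ∎

**Lemma 6.** *Consider a stationary point and a layer $3\le l\le L$. Suppose that for some $g,a>0$ and $\epsilon\le1/10$,*
$$\|G_l/g-I\|_{\rm r}\le\epsilon,\qquad\|A_l/a-I\|_{\rm r}\le\epsilon .$$
*Then the same inequalities hold for layer $l-1$, with $(g,a,\epsilon)$ replaced by $(1/a,\ a^2g,\ 4\epsilon)$.*

*Proof.* We normalize by setting
$$H=\frac{H_l}{\sqrt g},\qquad Z=\frac{Z_l}{\sqrt g},\qquad D=\frac{D_l}{a\sqrt g},\qquad A=\frac{A_l}a,\qquad G=H^\top H,\qquad G'=aG_{l-1}.$$
By Lemma 3, $Z=DG'$ and $D=S_l\odot(HA)$. Since $S_l\odot H=H$, we can write $D=H+E$ with $|E|\le H\,|A-I|$. Note that $\|H\|_{\rm r}^2=\|G\|_{\rm op}\le1+\epsilon$.

Let $\Delta=H^\top D-I=(G-I)+H^\top E$. Then $\|\Delta\|_{\rm r}\le\epsilon+\epsilon(1+\epsilon)\le2.1\epsilon$. Hence
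$$\Big\|\frac{A_{l-1}}{a^2g}-I\Big\|_{\rm r}=\|D^\top D-I\|_{\rm r}=\|\Delta+E^\top D\|_{\rm r}\le2.1\epsilon+\epsilon(1+\epsilon)^2\le4\epsilon .$$

We turn to $G'$. From $Z=DG'$ we get $G'=H^\top Z-\Delta G'$. Since $H=\sigma(Z)$, we have $H^\top Z\le G$, with equality on the diagonal. Also, $G'\ge0$ since layer $l-1$ is a ReLU layer. Therefore,
$$0\le G'_{ik}\le G_{ik}+(|\Delta|G')_{ik}\quad(i\ne k),\qquad|G'_{ii}-1|\le|G_{ii}-1|+(|\Delta|G')_{ii}.$$
That is, $|G'-I|\le|G-I|+|\Delta|G'$. For $\eta=\|G'-I\|_{\rm r}$ this yields $\eta\le\epsilon+2.1\epsilon(1+\eta)$. Hence $\eta\le3.1\epsilon/0.79\le4\epsilon$. ∎

## D Proof of Thm. 4

**Upper bound.** Let $W_0$ have columns $(k,1)^\top$ for $k=1,\dots,K$, and let $W_1=\dots=W_{L-2}=I_2$. Let $W_{L-1}$ have rows $(1,1-j)$ for $j=1,\dots,K$. On class $k$, the $j$-th neuron of layer $L$ outputs $\sigma(k-j+1)$. Note that this expression is zero for $j>K$. We have
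$$\sigma(k-i+1)-2\sigma(k-i)+\sigma(k-i-1)=\mathbf 1\{k=i\}.$$
Thus, there is $W_L$ with $\|W_L\|_F^2\le6K$ for which $F=I$.

The product of the squared norms is at most $2K^3\cdot2^{m-3}\cdot K^3\cdot6K\le2^mK^8$. Rescaling to equal norms gives
$$\Phi^*\le2\mu mK^{8/m}.\tag{8}$$

By Lemma 4 and our assumption, $\varphi^*<1=\varphi(0)$. So a minimizer $t$ of $\varphi$ is positive, and $\varphi'(t)=0$ gives $\mu t^{2/m}=t(1-t)$. Substituting this in $\varphi(t)<1$ yields $(m-1)(1-t)<1$, and hence $t>1/2$. Therefore $\Phi_{\rm DNC}\ge K\mu m\,4^{-1/m}$. By Eq. (8),
$$\frac{\Phi^*}{\Phi_{\rm DNC}}\le\frac2K(4K^8)^{1/m}\le\frac2K\,K^{10/m}.$$

**Lower bound.** Consider a global minimizer. Let $F'$ and $I'$ consist of the first two columns of $F$ and $I$, and take $V_0,\dots,V_L$ from Lemma 7 below. We use two known inequalities. First, every factorization $F'=V_L\cdots V_0$ satisfies
$$\sum_{l=0}^L\|V_l\|_F^2\ge m\sum_is_i(F')^{2/m}$$
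(see Dai et al., 2021). Second, Mirsky's inequality gives $\|F'-I'\|_F^2\ge\sum_{i\le2}(s_i(F')-1)^2$. Together,
$$\Phi^*\ge\varphi(s_1(F'))+\varphi(s_2(F'))\ge2\varphi^*=\frac2K\,\Phi_{\rm DNC}.$$

**Rank.** Suppose that $\mu\le1/(4Km)$. Taking all matrices to be $I$ shows that $\Phi^*\le\mu mK\le1/4$. Hence a global minimizer has $s_2(F')\ge1/2$.

Let $\tau_l=s_1(W_l)^2+s_2(W_l)^2$. The product of the top two singular values is submultiplicative, so Lemma 7 gives
$$\frac14\le s_1(F')s_2(F')\le\prod_{l=0}^L\frac{\|V_l\|_F^2}2\le\prod_{l=0}^L\frac{\tau_l}2 .$$
By Lemma 2 and Eq. (8), $\|W_l\|_F^2\le2K^{8/m}$ for all $l$. Therefore,
$$\prod_{l=0}^L\frac{\tau_l}{\|W_l\|_F^2}\ge\frac1{4K^8}\ge K^{-10}.$$
The factor with $l=0$ is at most $1$, so it can be dropped. The claim follows by applying AM-GM to the remaining $L$ factors. ∎

The last lemma also recovers the optimality of DNC for two classes, which is due to Súkeník et al. (2023).

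**Lemma 7.** *For any parameters, there are matrices $V_0,\dots,V_L$ such that $V_L\cdots V_0$ consists of the first two columns of $F$, and $\|V_l\|_F^2\le s_1(W_l)^2+s_2(W_l)^2$ for all $l$.*

*Proof.* Keep only the first two columns of $W_0$. For $l\ge1$, project the rows of $W_l$ onto the span of $u=h_1^l$ and $v=h_2^l$. The two outputs are unchanged, and the matrices now satisfy the required norm bounds. It remains to remove the ReLUs without increasing any norm. To this end, for each row $w$ of $W_l$ with $1\le l<L$, we find a row of no larger norm that outputs $\sigma(w^\top u)$ and $\sigma(w^\top v)$.

Suppose that $u^\top v\ge0$. If $w^\top u$ and $w^\top v$ are both nonnegative we keep $w$, and if both are nonpositive we take zero. Otherwise, say $w^\top u>0>w^\top v$. The projection $w'=w-(w^\top v)v/\|v\|^2$ satisfies $w'^\top v=0$ and $w'^\top u\ge w^\top u$. Shrinking $w'$ gives the required row.

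The case $u^\top v<0$ can occur only for $l=1$. In this case we take $V_0=\operatorname{diag}(\|u\|,\|v\|)$, which has the same norm as before. Let $\hat u,\hat v$ be the normalized vectors, and replace $w$ by $a=(\sigma(w^\top\hat u),\sigma(w^\top\hat v))^\top$. This row gives the required outputs. Since $a\ge0$ and $\hat u^\top\hat v<0$,
$$\|a\|^2=w^\top(a_1\hat u+a_2\hat v)\le\|w\|\,\|a\| ,$$
and hence $\|a\|\le\|w\|$. ∎
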